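\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Identifiability of Controlled World Models\\ beyond Spectral Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action-conditioned JEPA learns a latent state together with its response to actions. Let $\mu$ and $\lambda$ be the smallest and largest eigenvalues of the covariance of the predictable part of the next state. Zhang et al.\ proved that squared prediction loss with a Gaussian representation constraint recovers the state and the transition when $\mu>\lambda^2$. For the same objective, we prove recovery in every dimension when $\mu>\max\{0,\lambda(2\lambda-1)\}$, with dimension-free error bounds. We then study the exact boundary. In each dimension $d\ge2$, for $\mu>0$ and $\lambda\le\frac12+\varepsilon_d$ with some $\varepsilon_d>0$, recovery holds if and only if $\mu\ge\lambda(2\lambda-1)/(2-\lambda)$. This inequality is necessary for every $\lambda$, but it is no longer sufficient when $0.9\le\lambda<1$. The proofs rest on a concavity property of maximal correlation with a Gaussian vector, and on a rigidity estimate for the Hermite inequality that it implies.
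\end{abstract}

\section{Introduction}

A controlled world model encodes an observation and predicts how the code will change under an action. Plans made in the code are trustworthy when the encoder and the predictor correspond to the true state and dynamics. In the LeJEPA approach \citep{lejepa}, the prediction error is minimized while the code is held to a standard Gaussian law.

\citet{zhang} gave a joint identifiability theorem for this objective. Their representation condition is $\mu>\lambda^2$, where $\mu$ and $\lambda$ measure the predictability of the weakest and the strongest latent direction. It says that the weakest direction is easier to predict than the square of the strongest one. The argument uses only the mean and covariance of the code, and for that weaker constraint the condition is exact in the autonomous model of \citet{wanggao}. The square of a Gaussian variable is not Gaussian, however, so the actual constraint ought to give more. \citet{wanggao} show that it does so to second order around the true encoder. Their global guarantee for the Gaussian constraint still requires spectral separation.

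This paper gives global guarantees beyond that condition, over all measurable encoders and without changing the loss or the constraint. Our contributions are the following.
\begin{itemize}
\item We prove joint identifiability under $\mu>\max\{0,\lambda(2\lambda-1)\}$ (Theorem~\ref{thm:main}). This is strictly weaker than $\mu>\lambda^2$ for every $0<\lambda<1$. The policy need not be Gaussian, and the transition need not be linear.
\item We bound the state and transition errors by the excess loss, with explicit constants and no smallness assumption (Theorem~\ref{thm:approx}).
\item We find the exact threshold $\lambda(2\lambda-1)/(2-\lambda)$ on an interval of $\lambda$ that extends beyond $1/2$, in every dimension. This curve is the boundary of second-order stability. We also prove that it is not the global threshold near $\lambda=1$ (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Related Work}

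\paragraph{Spectral arguments for JEPAs.}
\citet{klindt} used Hermite expansions to prove orthogonal identifiability when all latent coordinates have the same autocorrelation. \citet{zhang} added actions and unequal eigenvalues, and \citet{nicollier} studied other latent geometries. We use the Hermite reduction of the first two papers. The competition between a fast source and the harmonics of a slow one is familiar from slow feature analysis \citep{sprekeler}.

\paragraph{Whitening and the Gaussian constraint.}
The closest later work is that of \citet{wanggao}, on autonomous Gaussian factors with linear predictors. They compute the second variation of their loss along measure-preserving deformations and find an explicit instability threshold. Theorem~\ref{thm:exact}(b) is the counterpart of that computation for unrestricted predictors, and we include it as the matching converse. What we add is global optimality outside the whitening regime, together with a range where the second-order threshold is global and a range where it is not.

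\paragraph{Other objectives.}
Spectral conditions can be avoided by changing the learner. \citet{wanggao} constrain consecutive codes to be jointly Gaussian and assume an information-preserving encoder. \citet{mz1,mz2} and \citet{liu} combine a predictive likelihood with an entropy term. These results do not describe the minimizers of the objective studied here.

\paragraph{Gaussian inequalities.}
Our main tool is proved by the $L^2$ method associated with the variance inequality of \citet{bl}. That method was extended to matrix-valued weights by \citet{raufi} and \citet{cordero}, and we apply it to the covariance matrix of a softmax distribution. Smoothing a Gaussian maximum by log-sum-exp follows the proof of the Sudakov--Fernique inequality by \citet{chatterjee}.

\section{Method}

\subsection{Problem Formulation}

\paragraph{World and behavior distribution.}
The state $z_t\in\R^d$ is observed as $g(z_t)$, where $g$ is measurable and has a measurable inverse on its range. A behavior policy produces an action $a_t\in\R^{d_a}$, and $P_\pi$ denotes the law of $(z_t,a_t)$.

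\begin{assumption}[Stationary Gaussian state]\label{ass:state}
Both $z_t$ and $z_{t+1}$ have law $\Normal(0,I_d)$.
\end{assumption}

\begin{assumption}[Additive noise]\label{ass:noise}
We have $z_{t+1}=T(z_t,a_t)+\xi_t$, where $T$ is continuous and $\xi_t$ is a centered Gaussian vector independent of $(z_t,a_t)$.
\end{assumption}

The model of \citet{zhang} is the case in which $T(z,a)=Az+Ba$ and $P_\pi$ is Gaussian. Put
\[
R_\pi=\Cov\bigl(T(z_t,a_t)\bigr),\qquad \lambda=\lambda_{\max}(R_\pi),\qquad \mu=\lambda_{\min}(R_\pi).
\]

\paragraph{Learner.}
We absorb $g$ into the encoder. An encoder is then a measurable map $h:\R^d\to\R^d$, and it is \emph{admissible} if $h(z_t)\sim\Normal(0,I_d)$. The learner minimizes
\[
\mathcal L_\pi(h,F)=\E\,\bigl|h(z_{t+1})-F(h(z_t),a_t)\bigr|^2
\]
over admissible $h$ and measurable $F$. For $Q\in O(d)$, the pair $h(z)=Qz$, $F(y,a)=QT(Q^\top y,a)$ has loss $\mathcal L^\star=d-\tr R_\pi$. Our positive results remain valid for any smaller model class that contains one such pair.

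\subsection{Identifiability beyond Spectral Separation}

\paragraph{Joint identifiability.}
We call the model \emph{identifiable} if $\min\mathcal L_\pi=\mathcal L^\star$ and every minimizer satisfies, for some $Q\in O(d)$,
\[
h(z_t)=Qz_t,\qquad F(Qz_t,a_t)=QT(z_t,a_t)\qquad\text{almost surely}.
\]

\paragraph{Identification margins.}
The margins of \citet{zhang} are $\gamma_{\rm rep}=\mu-\lambda^2$ and $\rho_{\rm tr}=\lambda_{\min}(\E\Cov(a_t\mid z_t))$. We replace the first by
\[
\gamma_{\rm G}=\min\Bigl\{\mu(1-\lambda),\ \gamma_{\rm rep}+\tfrac12(\lambda-\mu)\Bigr\}.
\]
We always have $\gamma_{\rm G}\ge\gamma_{\rm rep}$, with strict inequality when $\mu<\lambda$.

\begin{theorem}[Identifiability beyond spectral separation]\label{thm:main}
Under Assumptions~\ref{ass:state} and~\ref{ass:noise}, suppose that $\gamma_{\rm G}>0$, or equivalently that
\[
\mu>\max\{0,\ \lambda(2\lambda-1)\}.
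\]
Then the model is identifiable. If the predictor of a minimizer is continuous, then $F(Qz,a)=QT(z,a)$ on the support of $P_\pi$. In the linear Gaussian model with $\rho_{\rm tr}>0$, this gives $F(y,a)=QAQ^\top y+QBa$ for all $(y,a)$.
\end{theorem}

The gain comes from a cost that whitening does not see. A Gaussian code can correlate with the square of a latent coordinate only by losing some of its correlation with that coordinate.

\paragraph{Proof sketch.}
The excess loss is concave in each eigenvalue, so it suffices to treat spectra with the two values $\lambda$ and $\mu$. Let $x\in\R^s$ collect the coordinates with eigenvalue $\lambda$, and let $V_k$ be the energy of $\E[h\mid x]$ in Hermite degree $k$. We prove that
\begin{equation}\label{eq:key}
\sum_{k\ge1}\frac{V_k}{k}\le s .
\end{equation}
One unit of quadratic energy therefore costs at least half a unit of linear energy. It gains $\lambda^2-\mu$ and loses $(\lambda-\mu)/2$. Appendix~\ref{app:main} has the details.

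\subsection{Approximate Identifiability}

\begin{theorem}[Dimension-free error bounds]\label{thm:approx}
Under the hypotheses of Theorem~\ref{thm:main}, let $h$ be admissible and let $\Delta=\mathcal L_\pi(h,F)-\mathcal L^\star$. There is $Q\in O(d)$ such that
\[
\E|h(z_t)-Qz_t|^2\le\frac{2\Delta}{\gamma_{\rm G}},\qquad
\E|F(h(z_t),a_t)-QT(z_t,a_t)|^2\le\Bigl(1+\frac{2\lambda}{\gamma_{\rm G}}\Bigr)\Delta .
\]
\end{theorem}

The corresponding bounds of \citet{zhang} diverge as $\gamma_{\rm rep}\downarrow0$. These remain finite there for each $0<\lambda<1$, and they do not involve $\|A\|_{\rm op}$.

\paragraph{Proof sketch.}
The proof of Theorem~\ref{thm:main} bounds the nonlinear energy of $h$ by $\Delta/\gamma_{\rm G}$. We take for $Q$ the polar factor of the linear part of $h$. See Appendix~\ref{app:approx}.

\subsection{The Exact Threshold}

Inequality~\eqref{eq:key} holds for Gaussian codes of any width. Locating the true boundary requires using the fact that the code has exactly $d$ coordinates. Define
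\[
\theta(\lambda)=\frac{\lambda(2\lambda-1)}{2-\lambda}.
\]
We say that identifiability \emph{fails strictly} if some admissible smooth diffeomorphism $h$ and some continuous $F$ have $\mathcal L_\pi(h,F)<\mathcal L^\star$. In that case no orthogonal encoder is optimal.

\begin{theorem}[Exact threshold and its limits]\label{thm:exact}
Let $d\ge2$, and let Assumptions~\ref{ass:state} and~\ref{ass:noise} hold with $\mu>0$.
\begin{enumerate}
\item[(a)] There is $\varepsilon_d>0$, depending only on $d$, such that for $\lambda\le\frac12+\varepsilon_d$ the model is identifiable if and only if $\mu\ge\theta(\lambda)$.
\item[(b)] For every $\lambda$, identifiability fails strictly if $\mu<\theta(\lambda)$.
\item[(c)] For each $\lambda\in[0.9,1)$ there is $c(\lambda)>0$ such that identifiability fails strictly if $\mu<\theta(\lambda)+c(\lambda)$.
\end{enumerate}
\end{theorem}

In the range of part (a), the two extreme eigenvalues decide identifiability completely, including on the boundary. For every $\lambda>1/2$, part (b) shows that the threshold in Theorem~\ref{thm:main} is within a factor $2-\lambda$ of the best possible. Part (c) shows that some restriction on $\lambda$ is needed in part (a).

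\paragraph{Proof sketch.}
Some $s$-dimensional part of the code is uncorrelated with the other $d-s$ latent coordinates. Linear energy that this part loses cannot be replaced by those coordinates, which raises the cost of a deformation. The one way to avoid the extra cost is to place quadratic features of $x$ in the same part of the code. A rigidity estimate shows that doing so forces slack in~\eqref{eq:key}, and this proves (a). Parts (b) and (c) follow by expanding the loss along an explicit Gaussian-preserving flow, to second and fourth order. See Appendix~\ref{app:exact}.

\section{Consequences for Published Experiments}

We report no new experiments. The table compares the conditions numerically.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\lambda$ & $0.5$ & $0.6$ & $0.7$ & $0.9$\\
\midrule
Identifiable for $\mu$ above \citep{zhang} & $0.25$ & $0.36$ & $0.49$ & $0.81$\\
Identifiable for $\mu$ above (Theorem~\ref{thm:main}) & $0$ & $0.12$ & $0.28$ & $0.72$\\
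Not identifiable for $\mu$ below (Theorem~\ref{thm:exact}(b)) & $0$ & $0.085$ & $0.215$ & $0.654$\\
\bottomrule
\end{tabular}
\end{center}
The representation sweep of \citet{zhang} fixes $\lambda=0.6$ and takes $\mu\in\{0.1,0.2,0.3,0.36,0.4,0.5,0.6\}$. Their theorem covers the last three values, and Theorem~\ref{thm:main} covers the last six. They observed no abrupt change at $\mu=0.36$. This agrees with our result, since the set of optimal encoders does not change there.

\section{Conclusion}

The Gaussian constraint identifies controlled world models on a substantially larger set of spectra than spectral separation allows. Just above $\lambda=1/2$, global identifiability has the same boundary as second-order stability. Near $\lambda=1$ the two boundaries differ. We have not computed $\varepsilon_d$, and for $\lambda>\frac12+\varepsilon_d$ we only bracket the threshold. All results concern the population loss, an exact Gaussian constraint and invertible observations.

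\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the $L^2$ norm, and $\nabla f$ for the Jacobian of a map. Two integrations by parts give Bochner's identity: for a smooth density $e^{-U}$ and a smooth compactly supported vector field $\omega$,
\begin{equation}\label{eq:bochner}
\int\bigl(\ip{\nabla U}{\omega}-\dv\omega\bigr)^2e^{-U}
=\int\Bigl(\tr\bigl[(\nabla\omega)^2\bigr]+\ip{\omega}{\nabla^2U\,\omega}\Bigr)e^{-U}.
\end{equation}
For the Gaussian density it also holds for polynomial fields.

\begin{lemma}[A variance inequality for softmax labels]\label{lem:poincare}
Let $f_1,\dots,f_q\in\R^n$, $\psi\in\R^q$ and $Y\sim\Normal(0,I_n)$. Given $Y=y$, draw a label $J$ with probabilities $p_i(y)\propto\exp(\ip{y}{f_i}-\psi_i)$. For all $v_1,\dots,v_q\in\R^n$,
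\[
\min_{b\in\R^q}\E\Var\bigl(\ip{Y}{v_J}-b_J\mid Y\bigr)\le\E\tr\Cov(v_J\mid Y).
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of maps $\chi:\R^n\to\R^q/\R\mathbf 1$ with finite norm $\|\chi\|_{\mathcal H}^2=\E\Var(\chi_J(Y)\mid Y)$. Its matrix weight is smooth and positive definite, because every $p_i$ is positive. Put $\mathcal E(\chi,\eta)=\sum_{k=1}^n\ip{\partial_k\chi}{\partial_k\eta}_{\mathcal H}$.

A bar will denote the average over labels with weights $p_i(y)$. For smooth $\eta$ define
\[
u_i=\nabla\log p_i=f_i-\bar f,\qquad
\omega_i=\nabla\eta_i-\overline{\nabla\eta},\qquad
(\mathsf L\eta)_i=\ip{y-u_i}{\omega_i}-\dv\omega_i .
\]
Since $\sum_ip_i\omega_i=0$, we have $\sum_ip_i(\mathsf L\eta)_i=0$. Integration by parts then gives $\ip{\chi}{\mathsf L\eta}_{\mathcal H}=\mathcal E(\chi,\eta)$ for smooth $\chi,\eta$, one of which has compact support. Modulo $\R\mathbf 1$, the operator $\mathsf L$ is minus the Laplacian plus first-order terms with smooth coefficients.

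\emph{Step 1: $\|\mathsf L\eta\|_{\mathcal H}^2\ge\mathcal E(\eta,\eta)$ for $\eta\in C_c^\infty$.}
Apply~\eqref{eq:bochner} to $\omega_i$ with $U_i=|y|^2/2-\log p_i$, and sum over $i$. Here $\nabla^2U_i=I+\sum_jp_ju_ju_j^\top$, and
\[
\nabla\omega_i=N_i-M,\qquad N_i=\nabla^2\eta_i-\overline{\nabla^2\eta},\qquad M=\sum_jp_j\omega_ju_j^\top .
\]
The $N_i$ are symmetric and $\bar N=0$. Hence
\[
\sum_ip_i\tr[(\nabla\omega_i)^2]\ge\tr(M^2)=\sum_{i,j}p_ip_j\ip{\omega_i}{u_j}\ip{\omega_j}{u_i}.
\]
Adding the Hessian term completes a square:
\[
\|\mathsf L\eta\|_{\mathcal H}^2
\ge\E\sum_ip_i|\omega_i|^2+\frac12\,\E\sum_{i,j}p_ip_j\bigl(\ip{\omega_i}{u_j}+\ip{\omega_j}{u_i}\bigr)^2
\ge\mathcal E(\eta,\eta).
\]

\emph{Step 2: only constant maps are orthogonal to $\mathsf L(C_c^\infty)$.}
Such a map $\chi\in\mathcal H$ solves $\mathsf L\chi=0$ weakly, so it is smooth by elliptic regularity. Let $\zeta_R\in C_c^\infty$ equal $1$ on the ball of radius $R$, with $|\nabla\zeta_R|\le1/R$. Since $\mathcal E(\zeta_R^2\chi,\chi)=0$,
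\[
\mathcal E(\zeta_R\chi,\zeta_R\chi)=\bigl\|\,|\nabla\zeta_R|\,\chi\bigr\|_{\mathcal H}^2\le R^{-2}\|\chi\|_{\mathcal H}^2 .
\]
Letting $R\to\infty$ shows that $\chi$ is constant.

\emph{Step 3.}
Take $\chi_i(y)=\ip{y}{v_i}-b_i$ with the optimal $b$. It is orthogonal to the constant maps, so by Step 2 it lies in the closure of $\mathsf L(C_c^\infty)$. By Step 1,
\[
|\ip{\chi}{\mathsf L\eta}_{\mathcal H}|=|\mathcal E(\chi,\eta)|\le\mathcal E(\chi,\chi)^{1/2}\|\mathsf L\eta\|_{\mathcal H}.
\]
Letting $\mathsf L\eta\to\chi$ gives $\|\chi\|_{\mathcal H}^2\le\mathcal E(\chi,\chi)$, which is the claim.
\end{proof}

For a square-integrable random vector $X\in\R^n$, let
\[
\cW(X)=\sup\E\ip{Y}{X},
\]
where the supremum is over all couplings of $X$ with $Y\sim\Normal(0,I_n)$. This quantity depends only on the law of $X$. It is nonnegative and positively homogeneous, and $|\cW(X)-\cW(X')|\le\sqrt n\,\|X-X'\|$.

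\begin{lemma}[Superadditivity of squared maximal correlation]\label{lem:super}
Let $X_0,X_1$ be square-integrable random vectors with any joint law. Their concatenation satisfies
\[
\cW(X_0,X_1)^2\ge\cW(X_0)^2+\cW(X_1)^2 .
\]
\end{lemma}

\begin{proof}
Fix probabilities $\pi_1,\dots,\pi_q>0$, and let $X$ have law $\sum_i\pi_i\delta_{f_i}$. Kantorovich duality \citep[Theorem~5.10]{villani} states that
\[
\cW(X)=\inf_{\psi\in\R^q}\Bigl\{\E\max_i\bigl(\ip{Y}{f_i}-\psi_i\bigr)+\sum_i\pi_i\psi_i\Bigr\}.
\]
This is a continuous function of the Gram matrix $K=(\ip{f_i}{f_j})_{i,j}$ alone. We show that it is concave in $K$.

Define $\Psi(K)$ by the same formula with $\max_i$ replaced by $\log\sum_i\exp$. Then $|\Psi(\beta^2K)/\beta-\cW(X)|\le(\log q)/\beta$ for $\beta>0$. It therefore suffices to show that $\Psi$ is concave on positive definite matrices.

Let $K_t$ be an affine path of such matrices, and let $f_i(t)$ be the rows of $K_t^{1/2}$. As a function of $\psi\in\R^q/\R\mathbf 1$, the expression that defines $\Psi$ has a positive definite Hessian. It is also coercive, being at least $\sum_i\pi_i\psi_i-\min_i\psi_i$. Its minimizer thus depends smoothly on $t$. With $J$ drawn as in Lemma~\ref{lem:poincare} at this minimizer, differentiating twice gives
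\[
\frac{d^2}{dt^2}\Psi(K_t)=\min_b\E\Var\bigl(\ip{Y}{\dot f_J}-b_J\mid Y\bigr)+\E\ip{Y}{\ddot f_J}.
\]
Let $S=\diag(p)-pp^\top$. Gaussian integration by parts and $\ddot K_t=0$ give
\[
\E\ip{Y}{\ddot f_J}=\E\sum_{i,j}S_{ij}\ip{\ddot f_i}{f_j}
=-\E\sum_{i,j}S_{ij}\ip{\dot f_i}{\dot f_j}=-\E\tr\Cov(\dot f_J\mid Y).
\]
By Lemma~\ref{lem:poincare}, the second derivative is nonpositive.

Suppose now that $(X_0,X_1)$ takes finitely many values. The Gram matrix of $(\sqrt{1-t}\,X_0,\sqrt t\,X_1)$ is affine in $t$, so
\[
\cW(\sqrt{1-t}\,X_0,\sqrt t\,X_1)\ge(1-t)\cW(X_0)+t\,\cW(X_1).
\]
Rescaling the two vectors gives $\cW(X_0,X_1)\ge\sqrt{1-t}\,\cW(X_0)+\sqrt t\,\cW(X_1)$ for $0<t<1$. Take the supremum over $t$. The general case follows by approximation in $L^2$.
\end{proof}

\begin{lemma}[A gradient bound]\label{lem:gradient}
Let $x\sim\Normal(0,I_s)$. Let $f:\R^s\to\R^n$ be smooth, with $f(x)$ and $\nabla f(x)$ square-integrable. If $\Theta:\R^s\to\R$ is smooth and $\frac12I\preceq\nabla^2\Theta\preceq2I$, then
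\[
\cW(f(x))^2\le\E\tr\nabla^2\Theta\cdot\E\tr\bigl[(\nabla^2\Theta)^{-1}\nabla f^\top\nabla f\bigr].
\]
\end{lemma}

\begin{proof}
Call the two factors $a$ and $b$. By truncation we may assume that $f$ has compact support. Gaussian integration by parts gives $\cW(\nabla\Theta(x))\ge\E\ip{x}{\nabla\Theta(x)}=a$. Put
\[
D(y,x)=\Theta(y)-\Theta(x)-\ip{\nabla\Theta(x)}{y-x}\ge\tfrac14|y-x|^2 .
\]
Couple $x$ in any way with a standard Gaussian vector $(Y,Y')\in\R^s\times\R^n$. Since $\E\Theta(Y)=\E\Theta(x)$, we have $\E\ip{Y}{\nabla\Theta(x)}=a-\E D(Y,x)$. Also $\E\ip{Y'}{f(Y)}=0$. Hence, for $t>0$,
\[
\cW(\nabla\Theta(x),tf(x))\le a+\E\sup_{u\in\R^s}\Bigl\{t\ip{Y'}{f(Y+tu)-f(Y)}-D(Y,Y+tu)\Bigr\}.
\]
The supremum may be restricted to $|u|\le4\operatorname{Lip}(f)|Y'|$, and it lies between $0$ and $t^2\operatorname{Lip}(f)^2|Y'|^2$. After division by $t^2$ it converges, as $t\downarrow0$, to
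\[
\sup_u\Bigl\{\ip{Y'}{\nabla f(Y)u}-\tfrac12\ip{u}{\nabla^2\Theta(Y)u}\Bigr\},
\]
whose expectation is $b/2$. Dominated convergence and Lemma~\ref{lem:super} give
\[
a^2+t^2\cW(f(x))^2\le\bigl(a+t^2b/2+o(t^2)\bigr)^2 .
\]
Compare the coefficients of $t^2$.
\end{proof}

\begin{lemma}[Hermite energy of a Gaussian code]\label{lem:energy}
Let $x\sim\Normal(0,I_s)$ and $y\sim\Normal(0,I_n)$ have any joint law. Let $m_k$ be the component of $\E[y\mid x]$ of Hermite degree $k$, and put $V_k=\|m_k\|^2$. Then $\sum_{k\ge1}V_k/k\le s$.
\end{lemma}

\begin{proof}
For $f=\sum_{k=1}^Nm_k/k$, both $\E\ip{y}{f(x)}$ and $\E|\nabla f|^2$ equal $\sum_{k\le N}V_k/k$. Apply Lemma~\ref{lem:gradient} with $\Theta=|x|^2/2$, and let $N\to\infty$.
\end{proof}

We return to the world model. Choose orthonormal coordinates in which $R_\pi=\diag(\ell_1,\dots,\ell_d)$. Expand an admissible encoder in orthonormal Hermite polynomials as $h=\sum_{\alpha\ne0}c_\alpha H_\alpha$. Put $W_\alpha=|c_\alpha|^2$, so that $\sum_\alpha W_\alpha=d$, and define
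\[
r(h)=\sum_{|\alpha|\ge2}W_\alpha,\qquad
\cD_\ell(h)=\sum_i\ell_i-\sum_\alpha\ell^\alpha W_\alpha,\qquad
\ell^\alpha=\prod_i\ell_i^{\alpha_i}.
\]

\begin{lemma}[Loss decomposition]\label{lem:loss}
With $\bar h=\E[h(z_{t+1})\mid z_t,a_t]$,
\[
\mathcal L_\pi(h,F)-\mathcal L^\star=\cD_\ell(h)+\E|F(h(z_t),a_t)-\bar h|^2 .
\]
In particular, the model is identifiable if $\cD_\ell(h)>0$ for every admissible $h$ with $r(h)>0$.
\end{lemma}

\begin{proof}
Dividing the characteristic function of $z_{t+1}$ by that of $\xi_t$ shows that $T(z_t,a_t)\sim\Normal(0,R_\pi)$. By Mehler's formula, the variables $\E[H_\alpha(z_{t+1})\mid z_t,a_t]$ are orthogonal with squared norms $\ell^\alpha$. Thus $\E|\bar h|^2=\sum_\alpha\ell^\alpha W_\alpha$, and the identity is the Pythagorean theorem. If $r(h)=0$, then $h$ is linear, hence orthogonal, and $\cD_\ell(h)=0$. For $h(z)=Qz$ we have $\bar h=QT(z_t,a_t)$, which gives the last claim.
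\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that every admissible $h$ satisfies
\begin{equation}\label{eq:coercive}
\cD_\ell(h)\ge\gamma_{\rm G}\,r(h)\qquad\text{for all }\ell\in[\mu,\lambda]^d .
\end{equation}
For fixed $h$, the function $\cD_\ell(h)$ is concave in each $\ell_i$ separately. Its minimum over the box is therefore attained at a vertex. At a vertex, write $z=(x,w)$, where the $s$ coordinates of $x$ have $\ell_i=\lambda$ and those of $w$ have $\ell_i=\mu$. Define $V_k$ as in Lemma~\ref{lem:energy} for $y=h(z)$, with $V_k=0$ if $s=0$. Since $\sum_\alpha W_\alpha=d$,
\begin{equation}\label{eq:vertex}
\cD_\ell(h)=(\lambda-\mu)(s-V_1)+\sum_{|\alpha|\ge2}(\mu-\ell^\alpha)W_\alpha .
\end{equation}
Each term of the sum that involves $w$ has coefficient at least $\mu(1-\lambda)$. Lemma~\ref{lem:energy} gives $s-V_1\ge\sum_{k\ge2}V_k/k$. After this substitution, the terms of degree $k\ge2$ in $x$ alone have coefficient
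\[
g_k=\mu-\lambda^k+(\lambda-\mu)/k .
\]
It remains to check that $g_k\ge\gamma_{\rm G}=\min\{\mu(1-\lambda),g_2\}$.

Suppose $\lambda\le1/2$. The difference $g_k-\mu(1-\lambda)$ is affine in $\mu$. It equals $\lambda/k-\lambda^k\ge0$ at $\mu=0$ and $\lambda^2-\lambda^k\ge0$ at $\mu=\lambda$, so it is nonnegative.

Suppose $\lambda>1/2$. The hypothesis $g_2>0$ says that $\lambda-\mu<2\lambda(1-\lambda)$. For $k\ge3$ it follows that
\[
g_k-g_2\ge\lambda(1-\lambda)\Bigl(\sum_{j=1}^{k-2}\lambda^j-1+\frac2k\Bigr)
\ge\lambda(1-\lambda)\Bigl(\frac2k-2^{2-k}\Bigr)\ge0 .
\]

This proves~\eqref{eq:coercive}, and Lemma~\ref{lem:loss} gives identifiability. Continuous functions that agree $P_\pi$-almost surely agree on the support of $P_\pi$. If $P_\pi$ is Gaussian and $\rho_{\rm tr}>0$, its covariance is positive definite, so its support is the whole space.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

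\begin{proof}
Let $\Delta_1=\cD_\ell(h)$ and $\Delta_2=\Delta-\Delta_1$. Both are nonnegative by~\eqref{eq:coercive} and Lemma~\ref{lem:loss}. The matrix $\E[h(z)z^\top]$ has singular values $\sigma_i\in[0,1]$. Its orthogonal polar factor $Q$ satisfies
\[
\E|h(z)-Qz|^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=2r(h)\le2\Delta_1/\gamma_{\rm G}.
\]
The function $h(z)-Qz$ is centered, so Mehler's formula gives $\|\bar h-QT\|^2\le2\lambda\Delta_1/\gamma_{\rm G}$. The $L^2$ transition error is thus at most $\sqrt{\Delta_2}+\sqrt{2\lambda\Delta_1/\gamma_{\rm G}}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{lemma}[Rigidity]\label{lem:rigid}
In the setting of Lemma~\ref{lem:energy}, write $m_1(x)=Lx$ and put $\delta=s-V_1-V_2/2\in[0,s]$. There is a constant $C_s$, depending only on $s$, such that
\begin{equation}\label{eq:rigid}
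V_2^2+\|L^\top m_2\|^2\le C_s\delta ,
\end{equation}
and such that every orthogonal projection $P$ of rank $s$ on $\R^n$ satisfies
\begin{equation}\label{eq:proj}
\|Pm_2\|^2-\|(I-P)m_1\|^2\le C_s\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=m_1+m_2/2$ and $G=\nabla f^\top\nabla f\succeq0$. Then
\[
\cW(f(x))\ge\E\ip{y}{f(x)}=\E\tr G=s-\delta .
\]
Call a vector field $v$ on $\R^s$ \emph{good} if $|\E\ip{G-I}{\nabla v}|\le C_v\sqrt\delta$, with $C_v$ independent of $n$ and of the joint law of $(x,y)$. Good fields form a vector space. Write $\partial_j^*=x_j-\partial_j$ for the Gaussian adjoint of $\partial_j$.

\emph{Step 1: $\nabla\varphi$ is good for $\varphi\in C_c^\infty$.}
Use Lemma~\ref{lem:gradient} with $\Theta=|x|^2/2+t\varphi$, together with $2\sqrt{ab}\le a+b$. For $|t|\le t_0$,
\[
2(s-\delta)\le2s-\delta-t\,\E\ip{G-I}{\nabla^2\varphi}+Ct^2 .
\]
The constants $t_0$ and $C$ depend only on $\varphi$ and $s$, because $\E\tr G\le s$. Take $t=\pm t_0\sqrt{\delta/s}$, or let $t\to0$ from both sides if $\delta=0$.

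\emph{Step 2: $v_j=\sum_k\partial_k^*\Omega_{jk}$ is good for antisymmetric $\Omega\in C_c^\infty$.}
The operators $\partial_j^*$ commute, so $\sum_j\partial_j^*v_j=0$. The flow $\Phi_t$ of $v$ therefore preserves the Gaussian measure, and $f(\Phi_t(x))$ has the same law as $f(x)$. Lemma~\ref{lem:gradient} with $\Theta=|x|^2/2$ gives
\begin{align*}
2(s-\delta)&\le s+\E|\nabla(f\circ\Phi_t)|^2
=s+\E\ip{G}{(\nabla\Phi_t\nabla\Phi_t^\top)\circ\Phi_{-t}}\\
&\le2s-\delta+2t\,\E\ip{G}{\nabla v}+Ct^2 .
\end{align*}
Also $\E\dv v=\E\ip{x}{v}=\E\tr\Omega=0$. Conclude as in Step 1.

\emph{Step 3: Steps 1 and 2 hold for polynomial $\varphi$ and $\Omega$.}
The matrix $G-I$ lies in the finite-dimensional space of $s\times s$ matrix polynomials of degree at most two. Consider the linear functionals on this space whose value at $G-I$ is bounded by a constant times $\sqrt\delta$, uniformly over all $n$ and all joint laws. They form a linear subspace, which is closed because the dimension is finite. Multiply $\varphi$ or $\Omega$ by smooth cutoffs and pass to the limit.

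\emph{Step 4: the bound on $L^\top m_2$.}
If the components of $v$ have Hermite degree two, then
\[
3v_j=\partial_j\sum_k\partial_k^*v_k+\sum_k\partial_k^*(\partial_kv_j-\partial_jv_k),
\]
so $v$ is good. Expanding in a fixed basis of such fields gives $|\E\ip{G-I}{\nabla v}|\le C_s\|v\|\sqrt\delta$ for all of them. Take $v=L^\top m_2$. The matrix $\nabla v$ is odd in $x$, and the odd part of $G-I$ is $(\nabla v+\nabla v^\top)/2$. We have $\E|\nabla v|^2=2\|v\|^2$, and~\eqref{eq:bochner} gives $\E\tr[(\nabla v)^2]\ge-\|v\|^2$. Thus $\E\ip{G-I}{\nabla v}\ge\|v\|^2/2$, and $\|v\|\le2C_s\sqrt\delta$.

\emph{Step 5: the bound on $V_2$.}
Write $m_2=q-\E q$, where $q$ is a vector of homogeneous quadratic polynomials. Take $\varphi=(\sum_j(\partial_j^*)^2)^21$. By adjointness,
\[
\E\ip{G-I}{\nabla^2\varphi}=\E\Bigl[\Bigl(\sum_i\partial_i^2\Bigr)^2\sum_{j,k}\partial_j^*\partial_k^*(G-I)_{jk}\Bigr].
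\]
The inner double sum has degree at most four, and its quartic part is $|\frac12\nabla q(x)\,x|^2=|q(x)|^2$. The squared Laplacian of a homogeneous quartic equals eight times its Gaussian mean. The displayed quantity is therefore $8\E|q|^2\ge8V_2$. Since $\nabla\varphi$ is good, this completes the proof of~\eqref{eq:rigid}, after enlarging $C_s$.

\emph{Step 6: proof of~\eqref{eq:proj}.}
Choose $\delta_0\in(0,1/4]$, depending only on $s$, so that $\delta\le\delta_0$ implies $V_2\le1/4$. If $\delta>\delta_0$, then $\|Pm_2\|^2\le2s\le(2s/\delta_0)\delta$.

Suppose $\delta\le\delta_0$. We have $L^\top L\preceq I$ and $\tr(I-L^\top L)=\delta+V_2/2\le1/2$. The projection $\Pi$ onto the range of $L$ thus has rank $s$ and satisfies $\Pi\preceq2LL^\top$. Since $P$ and $\Pi$ have equal rank,
\[
|P(I-\Pi)|^2=s-\tr(P\Pi)=\tr[(I-P)\Pi]\le2\|(I-P)m_1\|^2 .
\]
Consequently,
\[
\|Pm_2\|^2\le2\|\Pi m_2\|^2+2|P(I-\Pi)|^2V_2\le4\|L^\top m_2\|^2+\|(I-P)m_1\|^2 .
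\]
Now use~\eqref{eq:rigid} and enlarge $C_s$ once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Necessity follows from part (b), proved below. For $\lambda\le1/2$, sufficiency is Theorem~\ref{thm:main}. Let $1/2<\lambda\le3/4$, and put
\[
\theta=\theta(\lambda),\qquad \kappa=\lambda(1-\theta)=2(\lambda^2-\theta),\qquad \nu=\theta(1-\lambda)>0 .
\]
If $\mu\ge\theta$, the spectrum lies in $[\theta,\lambda]^d$. By separate concavity and Lemma~\ref{lem:loss}, it suffices to prove that $\cD_\ell(h)>0$ at each vertex of this box whenever $r(h)>0$.

Write $z=(x,w)$ as before, with $\theta$ in place of $\mu$. If $s=0$, then~\eqref{eq:vertex} gives $\cD_\ell(h)\ge\nu\,r(h)$. Let $s\ge1$. The matrix $\E[h(z)w^\top]$ has rank at most $d-s$, so some orthogonal projection $P$ of rank $s$ satisfies $P\,\E[h(z)w^\top]=0$. Put
\[
V_k'=\|Pm_k\|^2,\qquad V_k''=\|(I-P)m_k\|^2,\qquad V_k=V_k'+V_k''.
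\]
The function $Ph$ has energy $s$. Its Hermite terms that involve $w$ have degree at least two, so they have weight $\ell^\alpha\le\lambda\theta$. The function $(I-P)h$ has energy $d-s$, and its terms that involve $w$ have weight at most $\theta$. Hence
\[
\sum_\alpha\ell^\alpha W_\alpha\le\sum_k\lambda^kV_k+\lambda\theta\Bigl(s-\sum_kV_k'\Bigr)+\theta\Bigl(d-s-\sum_kV_k''\Bigr).
\]
Subtract this from $\sum_i\ell_i=\lambda s+\theta(d-s)$. Using $\lambda-\theta=\kappa-\nu$ and $\lambda^2-\lambda\theta=\kappa/2+\nu$, we obtain
\begin{align*}
\cD_\ell(h)&\ge\kappa s-\sum_k(\lambda^k-\lambda\theta)V_k'-\sum_k(\lambda^k-\theta)V_k''\\
&\ge\kappa\delta-\nu(V_2'-V_1'')-\sum_{k\ge3}\lambda^kV_k .
\end{align*}
For $k\ge3$ we have $k\lambda^k\le3\lambda^3$, and Lemma~\ref{lem:energy} gives $\sum_{k\ge3}V_k/k\le\delta$. Together with~\eqref{eq:proj}, this yields
\[
\cD_\ell(h)\ge(\kappa-3\lambda^3-\nu C_s)\,\delta .
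\]
As $\lambda\downarrow1/2$ we have $\theta\to0$, so the bracket tends to $1/8$. Choose $\varepsilon_d\le1/4$ so that the bracket is positive for all $s\le d$ and all $\lambda\in(\frac12,\frac12+\varepsilon_d]$.

If $\delta>0$, then $\cD_\ell(h)>0$. If $\delta=0$, then Lemma~\ref{lem:energy} and~\eqref{eq:rigid} give $V_k=0$ for all $k\ge2$, and $V_1=s$. In that case~\eqref{eq:vertex} gives $\cD_\ell(h)\ge\nu\,r(h)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b) and (c)]
Let $x$ and $w$ now be two scalar coordinates with eigenvalues $\lambda$ and $\mu$. Our encoders leave the other coordinates unchanged. Consider the planar fields
\[
v=(xw,\ 1-x^2),\qquad \tilde v=\bigl(x(w^2-1),\ (1-x^2)w\bigr).
\]
They satisfy $\dv v=\ip{z}{v}=w$ and $\dv\tilde v=\ip{z}{\tilde v}=w^2-x^2$. Every linear combination of them thus has a complete flow that preserves the Gaussian measure, and over bounded times this flow has at most linear growth in $z$.

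Let $h_t$ be the time-$t$ map of the field $v-\frac35t\,\tilde v$, where $t$ is held fixed in the field. It is an admissible smooth diffeomorphism. The predictor $F(y,a)=\E\,h_t(T(h_t^{-1}(y),a)+\xi)$, with $\xi$ distributed as the process noise, is continuous and realizes the conditional mean. By Lemma~\ref{lem:loss}, it suffices to make $\cD_\ell(h_t)$ negative.

Taylor's formula gives $e:=h_t(z)-z=tv+t^2u+O(t^3)$, with remainder bounded by $|t|^3$ times a polynomial in $|z|$. Here $u=\frac12(\nabla v)v-\frac35\tilde v$, that is,
\[
u_1=-\tfrac1{10}x(w^2-1)-\tfrac12(x^3-3x)-\tfrac12x,\qquad
u_2=-\tfrac25(x^2-1)w-w .
\]
Let $\mathsf M$ be the operator with $\mathsf MH_\alpha=\ell^\alpha H_\alpha$. Define the bounded symmetric form
\[
\cQ(e,e')=\E[e_1(\lambda-\mathsf M)e_1']+\E[e_2(\mu-\mathsf M)e_2'],\qquad \cQ(e)=\cQ(e,e).
\]
The components of $h_t$ have unit norm, and $(\lambda-\mathsf M)x=(\mu-\mathsf M)w=0$. Hence $\cD_\ell(h_t)=\cQ(e)=t^2\cQ(v)+O(t^3)$, where
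\[
\cQ(v)=\lambda(1-\mu)+2(\mu-\lambda^2)=(2-\lambda)\bigl(\mu-\theta(\lambda)\bigr).
\]
This proves (b).

For (c), first let $\mu=\theta(\lambda)$ and $\kappa=\lambda(1-\mu)>0$. Then $\cQ(v)=0$. Moreover $\cQ(v,e)=\frac\kappa2\E\ip{\nabla p}{e}$ for $p=(x^2-1)w$. Since $h_t$ preserves the Gaussian measure, $\E p(z+e)=\E p(z)$. Expanding the cubic $p$ gives
\[
\E\ip{\nabla p}{e}=-\E[we_1^2+2xe_1e_2+e_1^2e_2].
\]
In the expectation on the right, the coefficient of $t^2$ vanishes by parity in $w$. The coefficient of $t^3$ is
\[
2\E[(wv_1+xv_2)u_1]+2\E[xv_1u_2]+\E[v_1^2v_2]=2\cdot\tfrac{33}{10}-2\cdot\tfrac95-2=1 .
\]
Therefore
\[
\cD_\ell(h_t)=\cQ(e-tv)+2t\,\cQ(v,e)=t^4\bigl(\cQ(u)-\kappa\bigr)+O(t^5).
\]
The Hermite expansion of $u$ gives
\[
\cQ(u)=\tfrac1{50}\lambda(1-\mu^2)+\tfrac32\lambda(1-\lambda^2)+\tfrac8{25}\mu(1-\lambda^2).
\]
At $\mu=\theta(\lambda)$ we have $2(1-\lambda^2)=(1-\mu)(2-\lambda)$. For $\lambda\ge0.9$ it follows that
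\[
\frac{\cQ(u)}{\kappa}=\frac{1+\mu}{50}+\frac34(2-\lambda)+\frac4{25}(2\lambda-1)\le1.38-0.43\lambda<1 .
\]
Fix a small $t$ with $\cD_\ell(h_t)<0$. For this encoder, $\cD_\ell(h_t)$ depends only on $(\lambda,\mu)$ and is continuous in $\mu$. It therefore stays negative on an interval $[\theta(\lambda),\theta(\lambda)+c(\lambda))$. Smaller values of $\mu$ are covered by (b).
\end{proof}

\end{document}
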